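# Sample Compression Reductions from a Single Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that binary classes of VC dimension $d$ have sample compression schemes of size $f(d)$. Attias, Hanneke and Ramaswami showed that (1) multiclass classes of graph dimension $d_G$ then have schemes of size $O(f(d_G)\log|\mathcal Y|)$, and (2) $[0,1]$-valued classes of pseudo-dimension $d_P$ have $\epsilon$-approximate schemes of size $O(f(d_P)\log(1/\epsilon))$. Both logarithms disappear if the binary schemes are proper, majority votes, or stable. We derive all of these statements from one short lemma. Each example is assigned a list of binary examples, its certificate, and the reconstruction outputs any label whose certificate the binary predictor accepts. In each case it only remains to check that two accepted labels are equal or close. The shorter proof also improves $\log(1/\epsilon)$ to $\log\log(1/\epsilon)$. Two brief additions give exact regression schemes under the extra assumptions, answering a question from the same paper, and improve $\log|\mathcal Y|$ to $\log\log|\mathcal Y|$.

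## 1 Introduction

A predictor that can be rebuilt from a few training examples is simple in a sense that guarantees generalization. Sample compression schemes make this precise (Littlestone and Warmuth, 1986; Floyd and Warmuth, 1995). The sample compression conjecture asks for schemes of size $O(d)$ for all binary classes of VC dimension $d$. Moran and Yehudayoff (2016) obtained size $2^{O(d)}$, and Cai et al. (2026) recently obtained $O(d^2\log^2 d)$.

The same question arises in multiclass classification (David et al., 2016) and in regression (Hanneke et al., 2019). Attias, Hanneke and Ramaswami (2025), cited below as AHR with the numbering of the arXiv version, showed that any binary bound carries over to these settings. Their main result is stated in their abstract and proved as their Theorems 3.2, 3.5, 3.7, 4.2, 4.4 and 4.5.

**Theorem 1.1 (Reductions to Binary Compression, AHR).** *Suppose that every binary class of VC dimension $d<\infty$ has a compression scheme of size $f(d)$.*

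1. *A class of graph dimension $d_G<\infty$ with a finite label set $\mathcal Y$ has a scheme of size $O(f(d_G)\log|\mathcal Y|)$. If the binary schemes are stable, it has a stable scheme of size $O(f(d_G))$. If they are proper or majority votes, it has a scheme of size $O(f(d_G))$, and $\mathcal Y$ may be infinite.*
2. *A $[0,1]$-valued class of pseudo-dimension $d_P<\infty$ has an $\epsilon$-approximate scheme of size $O(f(d_P)\log\frac1\epsilon)$ for the $\ell_\infty$ loss, and of size $O(\frac1p f(d_P)\log\frac1\epsilon)$ for the $\ell_p$ loss, $1\le p<\infty$. If the binary schemes are stable, proper or majority votes, size $O(f(d_P))$ suffices for all these losses.*

This paper gives a short, self-contained proof of Theorem 1.1. The original proof builds and verifies six schemes. For regression, it discretizes the labels and looks for the grid point at which the binary predictor switches from $0$ to $1$. For majority votes, this requires showing that the predictor is monotone in the threshold. We build one scheme, whose reconstruction only *verifies* candidate labels. It needs no label grid, rounding or monotonicity, and the encoding and the stability argument each appear once.

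### 1.1 Our Results

All bounds follow from Lemma 3.2. The proof of Theorem 1.1 is contained in Sections 3–5 and uses no outside result.

**Multiclass classification (Section 4).**

- Arbitrary binary schemes give size $f(d_G)(1+\lceil\log|\mathcal Y|\rceil)$ (Theorem 4.2).
- Stable, proper or majority vote schemes give size $f(d_G)$ (Theorem 4.3).

**Regression (Section 5).**

- Arbitrary binary schemes give size $O(f(d_P)\log\log\frac1\epsilon)$ for small $\epsilon$ (Theorem 5.2).
- Stable schemes give size $f(d_P)$, and proper or majority vote schemes give size $2f(d_P)$ (Theorem 5.3).

**Adversarially robust classification (Section 6).**

- Both robust reductions of AHR follow at once from the lemma (Theorem 6.1).

**Extensions, not needed for Theorem 1.1 (Appendices A and B).**

- Under any of the three extra assumptions, the regression scheme can be made exact. This answers part 1 of Open Problem 4.6 of AHR. The stable multiclass reduction also extends to infinite label sets, without their infinitized or inflated schemes (Theorem A.1).
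- Arbitrary binary schemes give multiclass schemes of size $O(f(d_G)\log\log|\mathcal Y|)$ (Theorem B.1).

### 1.2 Other Related Work

AHR is the closest work, and theirs is the only earlier proof of Theorem 1.1 that we know. We take from it the two auxiliary binary classes, the storing of an original example together with an index, the rerunning of a stable compressor, and the use of one or two binary examples per point for majority votes. For multiclass and robust classification, our lemma produces essentially their schemes, and the gain is that a single argument covers them. For regression, the schemes are different. We do not revisit their separate example of a robustly learnable class with no bounded compression.

Expanding a sample while retaining only original examples goes back at least to Montasser et al. (2019). Stable schemes were studied by Bousquet et al. (2020). Describing multiclass dimensions through binary tests follows Ben-David et al. (1995), and bisection is a standard way to reduce a real value to binary questions. The ideas used in the appendices are credited there.

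## 2 Preliminaries

Logarithms are to base $2$, and $0<\epsilon<1$. A *sample* is a finite sequence of examples $(x,y)\in\mathcal X\times\mathcal Y$. We write $T\subseteq S$ if every entry of $T$ occurs in $S$. A sample is *realizable* by $\mathcal C\subseteq\mathcal Y^{\mathcal X}$ if some $c\in\mathcal C$ satisfies $c(x)=y$ on all its entries. The definitions follow AHR.

**Definition 2.1 (Sample Compression Schemes).** A compression function $\kappa$ maps each realizable sample $S$ to a *code* $(T,b)$, consisting of a sequence $T\subseteq S$ and a bit string $b$. A reconstruction function $\rho$ maps codes to functions $\mathcal X\to\mathcal Y$. The scheme has *size* $k$ if always $|T|+|b|\le k$.

Write $g=\rho(\kappa(S))$. The scheme is *exact* if always $g(x)=y$ for all $(x,y)\in S$. For $\mathcal Y=[0,1]$, it is *$\epsilon$-approximate* for $\ell_\infty$ if the maximum of $|g(x)-y|$ over $S$ is always at most $\epsilon$. For $\ell_p$, the same is required of the average of $|g(x)-y|^p$. Schemes are exact unless stated otherwise.

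**Definition 2.2 (Majority Vote, Proper and Stable Schemes).** A binary scheme is a *majority vote* scheme if each $\rho(\kappa(S))$ is the pointwise majority of finitely many concepts of the class, with ties going to $0$. A *proper* scheme is the special case of one voter. A scheme is *stable* if $\kappa(S)\subseteq T\subseteq S$ implies $\kappa(T)=\kappa(S)$. In an inclusion, a code stands for its sequence of examples.

**Definition 2.3 (VC Dimension).** A binary class *shatters* $n$ points if it realizes all $2^n$ labelings of them. Its VC dimension is the largest such $n$.

From now on we assume the hypothesis of Theorem 1.1, and all dimensions are finite.

## 3 Compression via Certificates

Fix a class $\mathcal C\subseteq\mathcal Y^{\mathcal X}$, and a binary class $\mathcal B$ with a scheme $(\kappa_b,\rho_b)$ of size $k$.

**Definition 3.1 (Certificates).** A *certificate system of length $M$* assigns to each example $z\in\mathcal X\times\mathcal Y$ a list $W(z)$ of at most $M$ binary examples over the domain of $\mathcal B$. Let $W(S)$ be the concatenation of the lists of the entries of $S$. We require $W(S)$ to be realizable by $\mathcal B$ whenever $S$ is realizable by $\mathcal C$. A binary function *accepts* $z$ if it agrees with every entry of $W(z)$.

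For realizable $S$, the binary predictor
$$h_S=\rho_b\big(\kappa_b(W(S))\big)$$
accepts every example of $S$, because the binary scheme is exact.

**Lemma 3.2 (Certificate Lemma).** *Given a certificate system of length $M$, there is a pair $(\kappa,\rho)$ of size $k(1+\lceil\log M\rceil)$ with the following properties. For every realizable $S$, the code $\kappa(S)$ determines $h_S$. For every $(x,y)\in S$, the predictor $h_S$ accepts both $(x,y)$ and $(x,\hat y)$, where $\hat y=\rho(\kappa(S))(x)$.*

*If the binary scheme is stable, the pair can be taken stable and of size $k$.*

**Proof.** Fix a linear order on $\mathcal X\times\mathcal Y$.

**Compression:** For each binary example kept by $\kappa_b(W(S))$, in turn, keep the least $z\in S$ whose list $W(z)$ contains it.

In the general case, also record the position of each such binary example in its list, using $\lceil\log M\rceil$ bits, and append the bit string of $\kappa_b(W(S))$. This code has the stated size and spells out $\kappa_b(W(S))$.

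In the stable case, record no bits. If $\kappa(S)\subseteq T\subseteq S$, then $\kappa_b(W(S))\subseteq W(T)\subseteq W(S)$, and so
$$\kappa_b(W(T))=\kappa_b(W(S)).$$
The least examples chosen from $S$ all lie in $T$, so $\kappa(T)=\kappa(S)$ and $\kappa$ is stable. Taking $T=\kappa(S)$ in the display shows that the code again determines $\kappa_b(W(S))$.

**Reconstruction:** Apply $\rho_b$ to obtain $h_S$. At $x$, output any label $\hat y$ such that $h_S$ accepts $(x,\hat y)$, or a default label if there is none. If $(x,y)\in S$, then an accepted label exists, namely $y$. ∎

To obtain an exact scheme, it now suffices to show that **two labels accepted by $h_S$ at the same point are equal**. For an $\epsilon$-approximate $\ell_\infty$ scheme, it suffices to show that they differ by at most $\epsilon$.

## 4 Compression for Multiclass Classification

The certificates in this section consist of equality tests.

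**Definition 4.1 (Graph Dimension; Natarajan, 1989).** The graph dimension $d_G$ of $\mathcal C\subseteq\mathcal Y^{\mathcal X}$ is the VC dimension of the following class on $\mathcal X\times\mathcal Y$:
$$\mathcal C_{=}=\{(x,t)\mapsto\mathbf 1[c(x)=t]\;:\;c\in\mathcal C\}.$$

This is the usual definition, with each point written next to its witness label. Shattered pairs have distinct points $x$, since two different equality tests at the same $x$ cannot both hold.

We take $\mathcal B=\mathcal C_=$ and $k=f(d_G)$. Each entry of $W(x,y)$ will have the form $((x,t),\mathbf 1[y=t])$, so a concept realizing $S$ also realizes $W(S)$.

**Theorem 4.2 (Multiclass, Arbitrary Binary Schemes).** *If $\mathcal Y$ is finite, then $\mathcal C$ has a scheme of size $f(d_G)(1+\lceil\log|\mathcal Y|\rceil)$.*

**Proof.** Let $W(x,y)$ list $((x,t),\mathbf 1[y=t])$ for all $t\in\mathcal Y$. If $h$ accepts $(x,y)$ and $(x,y')$, then $1=h(x,y)=\mathbf 1[y'=y]$. Apply Lemma 3.2 with $M=|\mathcal Y|$. ∎

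### 4.1 Additional Assumptions on the Binary Scheme

**Theorem 4.3 (Multiclass, Stable or Majority Vote Schemes).** *If the binary schemes are stable and $\mathcal Y$ is finite, then $\mathcal C$ has a stable scheme of size $f(d_G)$. If they are proper or majority votes, then $\mathcal C$ has a scheme of size $f(d_G)$ for any $\mathcal Y$.*

**Proof.** For stable schemes, use the certificates above and the stable case of Lemma 3.2. For majority votes, let $W(x,y)$ be the single example $((x,y),1)$, so that $M=1$. An accepted label is predicted at $x$ by more than half of the voters, and there is at most one such label. ∎

This proves part 1 of Theorem 1.1. (If $|\mathcal Y|=1$, nothing needs to be stored.)

### 4.2 The Agnostic Case

The same sizes hold for agnostic compression, by an observation of David et al. (2016). Compress a longest realizable subsequence of the sample. The reconstruction then makes no more mistakes on the sample than any concept of $\mathcal C$.

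## 5 Compression for Regression

The certificates in this section consist of comparisons.

**Definition 5.1 (Pseudo-Dimension; Pollard, 1984).** The pseudo-dimension $d_P$ of $\mathcal C\subseteq[0,1]^{\mathcal X}$ is the VC dimension of the following class on $\mathcal X\times\mathbb R$:
$$\mathcal C_{\le}=\{(x,t)\mapsto\mathbf 1[c(x)\le t]\;:\;c\in\mathcal C\}.$$

Again this is the usual definition. Two comparisons at the same $x$ are nested, and a threshold outside $[0,1]$ has a constant answer, so neither can occur in a shattered set.

We take $\mathcal B=\mathcal C_\le$ and $k=f(d_P)$. Each entry of $W(x,y)$ will have the form $((x,t),\mathbf 1[y\le t])$, so a concept realizing $S$ also realizes $W(S)$.

**Theorem 5.2 (Regression, Arbitrary Binary Schemes).** *Let $m=\lceil\log\frac1\epsilon\rceil$ for the $\ell_\infty$ loss, and $m=\lceil\frac1p\log\frac1\epsilon\rceil$ for the $\ell_p$ loss. Then $\mathcal C$ has an $\epsilon$-approximate scheme of size $f(d_P)(1+\lceil\log m\rceil)$.*

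**Proof.** Locate $y$ in $[0,1]$ by $m$ steps of bisection, each asking whether $y\le t$ for the midpoint $t$ of the current interval. Let $W(x,y)$ list the $m$ resulting examples $((x,t),\mathbf 1[y\le t])$.

If $h$ accepts $(x,y)$ and $(x,y')$, then both searches receive their answers from $h(x,\cdot)$. They therefore coincide step by step, and $|y-y'|\le2^{-m}$. Lemma 3.2 with $M=m$ gives $\ell_\infty$ loss at most $2^{-m}$ and $\ell_p$ loss at most $2^{-mp}$. ∎

This implies the bounds of Theorem 1.1 for all $\epsilon$ and $p$. Let $\lambda$ be $\log\frac1\epsilon$ or $\frac1p\log\frac1\epsilon$, so that $m=\lceil\lambda\rceil$. If $\lambda>1$, then $1+\lceil\log m\rceil\le m\le2\lambda$. If $\lambda\le1$, the constant predictor $\frac12$ already has loss at most $\epsilon$, and nothing needs to be stored.

### 5.1 Additional Assumptions on the Binary Scheme

**Theorem 5.3 (Regression, Stable or Majority Vote Schemes).** *Let $p\in[1,\infty]$. If the binary schemes are stable, then $\mathcal C$ has a stable $\epsilon$-approximate $\ell_p$ scheme of size $f(d_P)$. If they are proper or majority votes, then it has an $\epsilon$-approximate $\ell_p$ scheme of size $2f(d_P)$.*

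**Proof.** Errors lie in $[0,1]$, so it suffices to treat $\ell_\infty$. For stable schemes, use the bisection certificates and the stable case of Lemma 3.2.

For majority votes, let $W(x,y)$ consist of $((x,y),1)$ and $((x,y-\epsilon),0)$, so that $M=2$. Suppose that $h_S$ accepts $(x,y)$ and $(x,y')$. More than half of the voters satisfy $c(x)\le y$, and at least half satisfy $c(x)>y'-\epsilon$. Some voter satisfies both, so $y'-y<\epsilon$. By symmetry, $|y-y'|<\epsilon$. ∎

This completes the proof of Theorem 1.1.

### 5.2 The Agnostic Case

Given an arbitrary sample, choose $c\in\mathcal C$ whose loss is within $\epsilon/2$ of the infimum. Relabel the sample by $c$ and compress it as in Theorem 5.2. Replace each kept example $(x,c(x))$ by an original example at $x$ together with the $m$ bisection answers. These determine $W(x,c(x))$, which is all that the reconstruction uses.

The output is within $2^{-m}$ of $c$ on the sample, and the $\ell_p$ loss is $p$-Lipschitz. So excess loss $\epsilon$ is achieved with size $O(f(d_P)\log\frac2\epsilon)$ for $\ell_\infty$ and $O(f(d_P)\log\frac{2p}\epsilon)$ for $\ell_p$. For each fixed $p$, this is the order in Theorem 4.9 of AHR. A double logarithm is impossible here: Zhang et al. (2026) show that agnostic compression for the squared loss requires size $\Omega(\log\frac1\epsilon)$ even on a one-point domain.

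## 6 Compression for Adversarially Robust Classification

Let $\mathcal C$ be a binary class of VC dimension $d$, and give each $x$ a perturbation set $\mathcal U(x)\subseteq\mathcal X$ containing $x$. A function is *robustly consistent* with $S$ if it equals $y$ on all of $\mathcal U(x)$ for every $(x,y)\in S$. The sample is *robustly realizable* if some concept is robustly consistent with it. A *robust scheme* reconstructs a robustly consistent function from each such sample. The next statement combines Theorems 5.3 and 5.4 of AHR.

**Theorem 6.1 (Robust Compression).** *If $|\mathcal U(x)|\le M<\infty$ for all $x$, then $\mathcal C$ has a robust scheme of size $f(d)(1+\lceil\log M\rceil)$. If the binary schemes are stable, size $f(d)$ suffices.*

**Proof.** Take $\mathcal B=\mathcal C$, and let $W(x,y)$ list $(u,y)$ for all $u\in\mathcal U(x)$. Then $W(S)$ is realizable whenever $S$ is robustly realizable, which is all that the proof of Lemma 3.2 requires of $S$. Use its compression function and output $h_S$ itself. ∎

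## Appendix A: Exact Compression for Regression and Infinite Label Sets

The sizes in Theorems 4.3 and 5.3 do not depend on $|\mathcal Y|$ or $\epsilon$, so we can pass to a limit. Compactness arguments for compression are due to Ben-David and Litman (1998); see also David et al. (2016). Decoding by a union of compatible samples appears, for example, in Zhou et al. (2026).

**Theorem A.1 (Exact Regression and Infinite Label Sets).**

1. *A class $\mathcal C\subseteq[0,1]^{\mathcal X}$ has an exact scheme of size $2f(d_P)$ if the binary schemes are proper or majority votes. It has a stable exact scheme of size $f(d_P)$ if they are stable.*
2. *If the binary schemes are stable, a multiclass class over any label set has a stable scheme of size $f(d_G)$.*

**Proof.** Say that two samples *conflict* if they give some point different labels. It suffices to find a compression function that gives different codes to conflicting realizable samples. The union of all samples with a given code is then a partial function, and $\rho$ can output any extension of it.

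Each sample has finitely many possible codes of the stated size. By Tychonoff's theorem, the compression functions of that size form a compact product space. Separating a conflicting pair is a closed condition on two coordinates, and so is the stability requirement for a pair $T\subseteq S$. It therefore suffices to meet these conditions within an arbitrary finite family $\mathcal F$ of realizable samples. Let $\mathcal Y_0$ be the finite set of labels occurring in $\mathcal F$.

For part 1, apply Theorem 5.3 for $\ell_\infty$, with $2\epsilon$ smaller than every gap between distinct elements of $\mathcal Y_0$. If two samples of $\mathcal F$ share a code, their labels at a common point differ by at most $2\epsilon$, and hence are equal.

For part 2, apply the stable case of Lemma 3.2 to the certificates of Theorem 4.2, with $t$ restricted to $\mathcal Y_0$. Two samples of $\mathcal F$ that share a code also share the predictor $h_S$. It accepts at most one label of $\mathcal Y_0$ at each point, so they do not conflict. ∎

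## Appendix B: A Doubly Logarithmic Dependence on the Number of Labels

In Theorem 4.2, the factor $\log|\mathcal Y|$ is spent entirely on bits. We can withhold these bits and instead send a few examples that shorten the list of candidate labels. This step is a variant of the halving algorithm (Littlestone, 1988), whose use for compression goes back to Floyd and Warmuth (1995).

**Theorem B.1 (Multiclass, Improved Bound for Arbitrary Binary Schemes).** *If $4\le|\mathcal Y|<\infty$, then $\mathcal C\subseteq\mathcal Y^{\mathcal X}$ has a scheme of size $O(f(d_G)\log\log|\mathcal Y|)$.*

**Proof.** Let $k=\lfloor f(d_G)\rfloor$. If $k=0$, the construction of Theorem 4.2 has size $0$, so assume $k\ge1$. The code is written in rounds, with the following invariant. The part written so far determines, for every $x\in\mathcal X$, a set $L(x)$ of at most $2^s$ labels, and $y\in L(x)$ for all $(x,y)\in S$. Initially $L(x)=\mathcal Y$ and $s=\lceil\log|\mathcal Y|\rceil$.

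Given $L$, run the construction of Theorem 4.2 with both the tests $t$ and the output label at $x$ restricted to $L(x)$. It yields at most $k$ examples and at most $ks$ bits, which together with $L$ determine a predictor consistent with $S$. If $s=1$, write them and stop. The reconstruction outputs this predictor.

If $s>1$, write only the examples. Trying all bit strings of length at most $ks$ gives a set $H$ of at most $2^{2ks}$ predictors, known to both sides, one of which is consistent with $S$. Put $s'=\lceil s/2\rceil$. While some example of $S$ is predicted correctly by less than a $2^{-s'}$ fraction of the current $H$, write it and delete from $H$ the predictors that err on it. The consistent predictor survives, so this happens at most $2ks/s'\le4k$ times. Let the new $L(x)$ consist of the labels predicted at $x$ by at least a $2^{-s'}$ fraction of the remaining predictors. The invariant now holds with $s'$ in place of $s$.

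Each such round writes two sequences of total length at most $5k$, and $O(k)$ bits to mark their lengths. We reach $s=1$ after $\lceil\log\lceil\log|\mathcal Y|\rceil\rceil$ rounds. ∎

Whether the dependence on $|\mathcal Y|$ can be removed for arbitrary binary schemes, which is Open Problem 3.3 of AHR, is not settled here.
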